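# Almost-Cooperative Games Can Be as Hard as Adversarial Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a game with only a few adversarial directions can be solved at the accelerated rate of minimization, and prove that in general it cannot. For every large condition number $\kappa$, we construct smooth, strongly convex-concave games whose mixed Hessian has rank $O(\log^3\kappa)$ at every point. Every randomized method needs $\Omega(\kappa)$ queries on these games, even if each query returns all derivatives. This matches the cost of extragradient on unrestricted games. We also show that $\tilde O(\sqrt{r\kappa})$ gradient evaluations suffice when the coupling stays in one unknown $r$-dimensional subspace. In particular, every local quadratic model of our hard games can be solved with $\tilde O(\sqrt\kappa)$ evaluations.

## 1 Introduction

Momentum lowers the cost of strongly convex minimization from order $\kappa$ to order $\sqrt\kappa$ gradient evaluations [2]. Games admit no such gain in the worst case. Extragradient uses $O(\kappa)$ evaluations [3, 4], and this is optimal [7, 8]. However, the games behind those lower bounds couple the players along at least order $\kappa$ directions at once.

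Games in learning can look quite different. Lorraine, Acuna, Vicol and Duvenaud [1] computed the spectrum of the Jacobian of a small GAN. They found many *cooperative* (real) eigenvalues and fewer *adversarial* (imaginary) ones, and proposed exploiting such mixtures. They also pointed out that it is unsettled which constraints on the spectrum give useful acceleration results.

Their observation suggests constraining the *number* of adversarial directions. With none, a zero-sum game splits into two minimization problems. We would like to know whether a few adversarial directions still allow a cost near $\sqrt\kappa$.

The answer depends on whether these directions move. If they stay in a fixed subspace, acceleration survives. If they vary with the parameters, polylogarithmically many of them make a game as hard as a general one.

### Contributions

- We prove an $\Omega(\kappa)$ lower bound for zero-sum games whose coupling has rank $O(\log^3\kappa)$ everywhere (Theorem 1). This is our main result, and it is tight up to a constant factor.
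- We show that the phases of all eigenvalues of these games sum, in absolute value, to $O(\log^4\kappa)$ at every point. So a mostly cooperative spectrum does not guarantee acceleration.
- We extend the $\tilde O(\sqrt{r\kappa})$ rate known for min-max problems with an $r$-dimensional player [12] to general-sum games with an unknown coupling subspace (Theorem 2).

## 2 Background

### 2.1 Games and Queries

Players $A$ and $B$ control $x$ and $y$, and minimize $C^2$ losses $\mathcal L_A$ and $\mathcal L_B$. We write $\omega=(x,y)$ and denote the joint-gradient by
$$\hat g=(g_A,g_B)=(\nabla_x\mathcal L_A,\nabla_y\mathcal L_B).$$
Throughout, $\hat g$ is $L$-Lipschitz and $\mu$-strongly monotone:
$$\langle \hat g(\omega)-\hat g(\omega'),\omega-\omega'\rangle\ge\mu\|\omega-\omega'\|^2 .$$
The condition number is $L/\mu$, and the unique Nash equilibrium $\omega^*$ is the zero of $\hat g$. The game is zero-sum if $\mathcal L_A=f=-\mathcal L_B$.

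We call $\nabla_y g_A(\omega)$ the *coupling* at $\omega$. In a zero-sum game it is the mixed Hessian $\nabla^2_{xy}f$. If it has rank $r$, then the antisymmetric part of $\nabla\hat g$ has rank $2r$.

A *method* adaptively queries points and then outputs a point. It may use randomness and unlimited memory and computation. We count only queries.

### 2.2 Limitations of Existing Results

**Spectral analyses:** The rates in [1, 5, 6] come from the Jacobian at the equilibrium. They are local, and they are set by the worst eigenvalue, however few eigenvalues are adversarial.

**Upper bounds:** Global acceleration is known when the coupling has small norm [9, 10] or when one player has few parameters [11, 12]. Low rank at each point implies neither condition.

**Lower bounds:** The hard games in [7, 8] are quadratic. By Theorem 2, quadratic games with coupling of polylogarithmic rank cannot give a lower bound above $\tilde O(\sqrt\kappa)$. To our knowledge, no better exponent was known for nonlinear games of such rank.

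### 2.3 Arriving at the Hard Game

**A game of high rank:** Each player names a number in $\{0,\dots,n-1\}$, and the larger number wins. Against any strategy supported on $\{0,\dots,v\}$, naming $v+1$ is as good as naming anything larger. If larger numbers carry a small extra cost, they are discovered one after another.

**Splitting by scale:** For $i<j$, exactly one dyadic interval has $i$ in its left half and $j$ in its right half. So the payoff is a sum of rank-two terms, one for each dyadic interval.

**Dropping light intervals:** We switch off a left half when its mass is small compared with the mass to its right. Each interval that remains multiplies the tail mass by a fixed factor, so few remain at each scale. The switch is a convex function of one player's strategy, multiplied by a nonnegative linear function of the other's. It therefore preserves convexity-concavity.

**Repairing the chain:** Switching terms off can reward a long jump. We cancel this reward by giving shorter intervals slightly larger weights.

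## 3 Almost-Cooperative Games

We now define the hard game. Let $n=2^D$ with $D\ge5$, and set
$$\mu=\frac1{100n},\qquad \tau=\frac1{3D},\qquad \delta=\frac{\mu}{14D},\qquad K=81,\qquad R=2\sqrt n .$$

Let $\Delta$ be the set of probability vectors on $\{0,\dots,n-1\}$. For $p,q\in\Delta$, the tail masses are
$$X_i=\sum_{j\ge i}p_j,\qquad Y_i=\sum_{j\ge i}q_j .$$
They vanish for $i\ge n$. We put $X=(X_1,\dots,X_{n-1})$.

Let $\mathcal I$ consist of the left halves of the dyadic intervals in $[0,n)$. Each $I\in\mathcal I$ has length $2^{h(I)}$, where the *height* $h(I)$ lies in $\{0,\dots,D-1\}$. We write $I^+$ for the matching right half, $p(I)$ for the mass of $I$, and $p(>I)$ for all mass to the right of $I$.

We use three scalar functions:

- $P$ is $C^\infty$ and convex, with $P=0$ on $(-\infty,\delta]$ and $P'=1$ on $[2\delta,\infty)$. Thus $0\le P'\le1$ and $t-2\delta\le P(t)\le\max(t,0)$.
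- $W$ is $C^\infty$ and convex, with $W=0$ on $(-\infty,2R]$, $W''\le1$ and $W'(t)\ge t-3R$.
- $k(t)=\delta/\ln(e/t)$ on $(0,1]$, and $k(0)=0$. It increases continuously from $0$ to $\delta$.

The function $P$ is the switch. The function $W$ makes distant queries uninformative, and $k$ makes the final game smooth. Define
$$a_I(p)=P\big(p(I)-\tau\,p(>I)\big),\qquad \sigma_I=2-\frac{h(I)}D+\mathbf 1[h(I)=0]\in(1,3],$$
$$\Gamma(p,q)=\sum_{I\in\mathcal I}\sigma_I\big[a_I(p)\,q(I^+)-a_I(q)\,p(I^+)\big],$$
$$\psi(p)=\sum_i\Big(\mu\, i\,p_i+\int_0^{p_i}k\Big),\qquad \Phi(p,q)=\psi(p)-\psi(q)+\Gamma(p,q).$$

We hide this game in $\mathbb R^d\times\mathbb R^d$. For a matrix $U$ with orthonormal columns $b_1,\dots,b_{n-1}\in\mathbb R^d$, let
$$E(x,p)=\frac K2\|x-UX\|^2+K\,W\big(\|x\|+RX_1\big),$$
$$f_U(x,y)=\frac\mu2\big(\|x\|^2-\|y\|^2\big)+\min_{p\in\Delta}\max_{q\in\Delta}\big[E(x,p)-E(y,q)+\Phi(p,q)\big].\tag{1}$$

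### 3.1 Complexity of Almost-Cooperative Games

**Theorem 1 (A moving coupling prevents acceleration).** *For every $\kappa\ge10^6$ there are $n$ and $d=O(\kappa^5)$ such that each $f_U$ is a $C^\infty$ zero-sum game with condition number at most $\kappa$, and the following hold.*

*(a) For every $U$ and every $\omega\in\mathbb R^{2d}$,*
$$\operatorname{rank}\nabla^2_{xy}f_U(\omega)\le24\log_2^3\kappa,\qquad \sum_{\lambda\in\operatorname{Sp}(\nabla\hat g(\omega))}|\arg\lambda|\le48\log_2^4\kappa,$$
*where eigenvalues are counted with multiplicity.*

*(b) Let $U$ be uniformly random. Suppose a method makes at most $\kappa/(4\cdot10^5)$ queries, each answered with the value and all derivatives of $f_U$. Then, with probability at least $0.9$, its output $\hat\omega$ satisfies*
$$\|\hat\omega-\omega^*\|\ge0.4\,\|\omega^*\|.$$

Here $\|\omega^*\|$ is the initial error of a method started at the origin. It is the same for every $U$, so the method may be told its value. The proof is in Appendices A.1–A.3.

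### 3.2 When Does Acceleration Survive?

We say that the coupling *stays in a subspace* $V$ if the columns of $\nabla_yg_A(\omega)$ lie in $V$ for all $\omega$. Equivalently,
$$g_A(x,y)-g_A(x,y')\in V\quad\text{for all }x,y,y'.\tag{2}$$
This holds with $\dim V\le r$ for quadratic games whose coupling has rank $r$. It also holds whenever player $A$ has $r$ parameters.

**Theorem 2 (A fixed coupling allows acceleration).** *Consider a game, not necessarily zero-sum, with $\kappa=L/\mu$. Suppose its coupling stays in a subspace $V$ with $\dim V\le r$, where $1\le r\le\kappa$. There is a deterministic method which, given $\mu,L,r$, a point $\omega^0$ and a bound $R_0\ge\|\omega^0-\omega^*\|$, finds a point within $\varepsilon R_0$ of $\omega^*$ using*
$$O\big(\sqrt{r\kappa}\,\log^2(2\kappa)\log(2/\varepsilon)\big)$$
*evaluations of $\hat g$, for any $\varepsilon\in(0,1)$. The method is not given $V$.*

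Algorithm 1 halves the distance bound. It is stated after rescaling so that $\mu=R_0=1$ and $\omega^0=0$. The analysis is in Appendix A.4.

> **Algorithm 1.** Set $N=\lceil Cr\ln(2\kappa)\rceil$ for a large absolute constant $C$. Let $\gamma=\mathcal N(0,s^2I)$ with $s^{-2}=32r\ln(4N)$. Start with $\hat V=\{0\}$ and $S_1$ equal to the whole parameter space. For $t=1,\dots,N$:
>
> 1. Let $m^t=(\bar x,\bar y)$ be the mean of $\gamma$ conditioned on $S_t$.
> 2. Approximately minimize $\mathcal L_A(x,\bar y)+\frac r2\|x-\bar x\|^2$ over $x\in\bar x+\hat V^\perp$.
> 3. With this $x$, approximately minimize $\mathcal L_B(x,y)+\frac r2\|y-\bar y\|^2$ over $y$.
> 4. If $g_A(x,y)-g_A(x,\bar y)\notin\hat V$, add this vector to $\hat V$ and return to step 2.
> 5. Set $\omega^t=(x,y)$ and $g^t=\hat g(\omega^t)$. If $g^t=0$, output $\omega^t$. Otherwise set $S_{t+1}=S_t\cap\{w:\langle g^t,w-m^t\rangle\le0\}$.
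>
> Output any point of
> $$\mathcal Z=\{w:\ \|w\|\le1,\ \ \langle g^t,w-\omega^t\rangle+\|w-\omega^t\|^2\le0\ \text{ for all }t\}.$$
> Steps 2 and 3 run Nesterov's method from $\bar x$ and $\bar y$. Each runs long enough to multiply the distance to the minimizer by at most $r/(4\kappa)$.

**Corollary 1.** *Let $\kappa\ge10^6$ and $r\ge24\log_2^3\kappa$. Consider zero-sum games with condition number at most $\kappa$ and coupling of rank at most $r$ everywhere. Reducing the distance bound by a factor of $3$ takes $\Theta(\kappa)$ queries in the worst case. For the second-order Taylor model of $f_U$ at any point, $O(\sqrt\kappa\log^{7/2}\kappa)$ gradient evaluations suffice.*

*Proof.* Theorem 1 gives the lower bound, and extragradient gives the matching upper bound [4]. A Taylor model has the same bounds $\mu,L$ and a constant coupling, so Theorem 2 applies to it. ∎

**Why does this matter?** One might hope to certify that a game is easy by inspecting its spectrum during training. Corollary 1 shows that counting adversarial directions cannot do this, even if we count them at every point. The obstruction applies to negative momentum, to complex and recurrently linked momentum, and to adaptive and higher-order methods. A guarantee must use more, such as how the adversarial directions change.

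### 3.3 Scope and Limitations

The constants are not optimized, and the separation appears only for very large $\kappa$. We place no bound on third derivatives, so the result does not conflict with fast local rates. It is a worst-case statement about monotone games, and does not claim that GANs behave like (1). Theorem 2 assumes exact arithmetic. We leave open whether a moving coupling of constant rank allows $\kappa^{1/2+o(1)}$ queries.

## 4 Related Work

**Momentum in games:** Gidel et al. [5] and Azizian et al. [6] relate momentum to the location of the Jacobian's eigenvalues. Our question comes from the mixtures of eigenspaces studied by Lorraine et al. [1].

**Low-dimensional structure:** Nested cutting-plane methods cost $\tilde O(r\sqrt\kappa)$ when one block has dimension $r$ [11]. Fomin and Gasnikov [12] improved this to $\tilde O(\sqrt{r\kappa})$, with fewer logarithms than we use. The rate in Theorem 2 is therefore theirs. We add general-sum losses and an unknown subspace, with both players allowed to be large. Our proof combines the relative-error cuts of Solodov and Svaiter [20] with a center-of-gravity argument under a prior, as in [21]. Karmarkar, O'Carroll and Sidford [22] also learn directions of a fixed coupling during optimization.

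**Nonlinear coupling:** The preprint [13] gives a nonlinear chain that improves on quadratic lower bounds when the blocks have different smoothness constants. That result concerns the size of the coupling, whereas ours concerns its rank. Li et al. [14] use flat gates to hide a convex-concave chain from higher-order oracles.

**Tools for lower bounds:** Hiding a chain by a random rotation is standard [15, 16], as is smoothing a nonsmooth hard instance [17]. Discarding dyadic intervals that are light relative to their tail resembles the summaries used for biased quantiles in data streams [18].

## 5 Conclusion

We showed that $O(\log^3\kappa)$ adversarial directions per point suffice to give a zero-sum game the full complexity $\Theta(\kappa)$. The same number of fixed directions allows $\tilde O(\sqrt\kappa)$. A global theory of acceleration for mixtures of cooperative and adversarial dynamics has to account for the motion of these directions.

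## A Supporting Results

The function $E$ is jointly convex. It is also smooth, because its $W$ term vanishes for $\|x\|<R$. The function $\Phi$ is convex-concave, and $\Phi(p,q)=-\Phi(q,p)$. The inner problem in (1) is strongly convex-concave, so it has a unique saddle point $\pi(\omega)=(p,q)$.

### A.1 Smoothness, Rank and Spectrum

**Lemma 1.** *The function $f_U$ is $C^\infty$. Its joint-gradient is $\mu$-strongly monotone and $163$-Lipschitz, and*
$$\operatorname{rank}\nabla^2_{xy}f_U(\omega)\le\operatorname{rank}\nabla^2_{pq}\Gamma(\pi(\omega)).$$

*Proof.* Let $\Theta$ be the inner objective in (1) without the integrals of $k$. Put
$$G=(G_\omega,G_\pi),\qquad G_\omega=(\nabla_x\Theta,-\nabla_y\Theta),\qquad G_\pi=(\nabla_p\Theta,-\nabla_q\Theta).$$
Let $\mathcal E\succeq0$ be the Hessian of $E(x,p)+E(y,q)$. Since $\Gamma$ is convex-concave, the symmetric part of $\nabla G$ dominates $\mathcal E$. The antisymmetric part has rank $2\operatorname{rank}\nabla^2_{pq}\Gamma$.

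*Smoothness.* Define the $C^\infty$ function $\eta(z)=e^{1-\delta/z}$ for $z>0$, and $\eta(z)=0$ otherwise. It inverts $k$ on $[0,\delta]$. The optimality conditions of the inner problem are equivalent to
$$\pi=\eta(z),\qquad z+G_\pi(\omega,\pi)=(\nu_A\mathbf 1,\nu_B\mathbf 1),\qquad \sum_ip_i=\sum_iq_i=1,\tag{3}$$
for some $z\in\mathbb R^{2n}$ and multipliers $\nu_A,\nu_B$. Here $\eta$ acts coordinatewise. Let $H=\operatorname{diag}\eta'(z)\succeq0$.

Suppose $(\dot z,\dot\nu)$ solves the linearization of (3) with $\omega$ fixed. Then $\dot\pi=H\dot z$ sums to zero in each player's block. Pairing the middle equation with $\dot\pi$ gives
$$\dot z^\top H\dot z+(0,\dot\pi)^\top\nabla G\,(0,\dot\pi)=0.$$
Both terms are nonnegative, so $\dot\pi=H\dot z=0$. Then $\dot z=(\dot\nu_A\mathbf 1,\dot\nu_B\mathbf 1)$. Each block of $H$ has a positive entry, so $\dot\nu=0$ and $\dot z=0$.

By the implicit function theorem, $z$ and $\pi$ are $C^\infty$ in $\omega$. The envelope theorem gives $\hat g(\omega)=\mu\omega+G_\omega(\omega,\pi(\omega))$, so $f_U$ is $C^\infty$.

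*Monotonicity and rank.* Let $Z=\nabla z$, and let $M$ be the Jacobian of $\omega\mapsto(\omega,\pi(\omega))$. Differentiate the middle equation of (3) and multiply by $(HZ)^\top$, which removes the multipliers. This gives
$$(HZ)^\top(\nabla G\,M)_\pi=-Z^\top HZ.$$
Therefore
$$\nabla\hat g=\mu I+M^\top\nabla G\,M+Z^\top HZ.\tag{4}$$
The symmetric part of (4) gives strong monotonicity. The antisymmetric part gives the rank bound.

*Lipschitz constant.* For any $v$, the vector $w=(\nabla\hat g-\mu I)v$ is the $\omega$-block of $\mathcal EMv$. We have $\nabla^2_{xx}E\preceq2KI$, because $W''\le1$ and $W'(\|x\|+RX_1)\le\|x\|$. Cauchy–Schwarz for the form $\mathcal E$, followed by (4), gives
$$\|w\|^2\le2K\,(Mv)^\top\mathcal E\,Mv\le2K\langle w,v\rangle.$$
Hence $\|\nabla\hat g\|\le2K+\mu\le163$. ∎

**Lemma 2.** *For all $p,q\in\Delta$, $\operatorname{rank}\nabla^2_{pq}\Gamma(p,q)\le24D^3$.*

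*Proof.* We have
$$\nabla^2_{pq}\Gamma=\sum_I\sigma_I\big[\nabla a_I(p)\,\mathbf 1_{I^+}^\top-\mathbf 1_{I^+}\nabla a_I(q)^\top\big].$$
If $\nabla a_I(p)\ne0$, then $p(I)>\tau p(>I)+\delta$. This rearranges to
$$p(I)+p(>I)+\delta/\tau>(1+\tau)\big(p(>I)+\delta/\tau\big).$$
Intervals of equal height are disjoint, and tail masses lie in $[0,1]$. So the number of such intervals at one height is at most
$$\frac{\ln(1+\tau/\delta)}{\ln(1+\tau)}\le\frac{2\ln(512n)}{\tau}\le12D^2.$$
There are $D$ heights and two players. ∎

**Lemma 3.** *In a zero-sum game with condition number at most $\kappa$, suppose the coupling at $\omega$ has rank at most $r$. Then the eigenvalues of $\nabla\hat g(\omega)$ satisfy $\sum|\arg\lambda|\le2r(1+\ln\kappa)$.*

*Proof.* For $t\ge0$, let $M_t=(\nabla\hat g+tI)^{-1}$, so $\|M_t\|\le1/(\mu+t)$. Its antisymmetric part is $\frac12M_t(\nabla\hat g^\top-\nabla\hat g)M_t^\top$. This has rank at most $2r$ and norm at most $\min\{\|M_t\|,L\|M_t\|^2\}$.

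In a Schur basis, the imaginary parts of the eigenvalues of $M_t$ are the diagonal entries of $(M_t-M_t^*)/(2i)$. Their absolute values sum to at most its nuclear norm, so
$$\sum_\lambda\Big|\operatorname{Im}\frac1{\lambda+t}\Big|\le2r\min\Big\{\frac1{\mu+t},\frac L{(\mu+t)^2}\Big\}.$$
Integrate over $t\ge0$. The left side gives $\sum|\arg\lambda|$, and the right side gives $2r(1+\ln(L/\mu))$. ∎

### A.2 What One Query Reveals

Let $c_i=\partial\Phi/\partial p_i$ be the marginal cost of naming $i$. The next lemma says that going beyond $u$ can help only in proportion to the opponent's tail mass $Y_u$.

**Lemma 4.** *For all $p,q\in\Delta$ and $0\le u<i<n$,*
$$c_i-c_u\ge\frac\mu2(i-u)-8Y_u+\mathbf 1[u\text{ odd}]\,q_{u-1}.$$

*Proof.* Write $c_i=\mu i+k(p_i)-\alpha_i+\beta_i$, where
$$\alpha_i=\sum_{I:\,i\in I^+}\sigma_Ia_I(q),\qquad \beta_i=\sum_I\sigma_I\,q(I^+)\,P'_I\,\big(\mathbf 1[i\in I]-\tau\mathbf 1[i>I]\big).$$
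Here $P'_I=P'(p(I)-\tau p(>I))\in[0,1]$.

*The terms $\beta$.* An interval entirely to the left of $u$ contributes equally to $\beta_i$ and $\beta_u$. For every other interval, $I^+$ lies to the right of $u$.

These other intervals contribute at most $3Y_u$ to $\beta_u$, because the sets $I^+$ with $u\in I$ are disjoint. They contribute at least $-3\tau Y_u$ per height to $\beta_i$. Since $3\tau D=1$,
$$\beta_i-\beta_u\ge-4Y_u.\tag{5}$$

*The terms $\alpha$.* Let $J\in\mathcal I$ be the unique interval with $u\in J$ and $i\in J^+$. Let
$$\mathcal P=\{I\in\mathcal I:\ u\in I^+\subset J\}.$$
These intervals partition $J\cap[0,u)$. Their heights are less than $h(J)$ and strictly decrease from left to right. The family contains a singleton exactly when $u$ is odd, and that singleton is $\{u-1\}$.

Cancel the terms common to $\alpha_u$ and $\alpha_i$. The remaining terms of $\alpha_i$ come from $J$ and from disjoint intervals inside $J^+$. Since $a_I(q)\le q(I)$, their sum is at most
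$$\sigma_J\sum_{I\in\mathcal P}q(I)+3Y_u.\tag{6}$$
The remaining terms of $\alpha_u$ come from $\mathcal P$. Their sum is at least
$$\sum_{I\in\mathcal P}\sigma_Iq(I)-\frac1D\sum_{I\in\mathcal P}q(>I)-6\delta D.\tag{7}$$
At most $h(J)-h(I)$ members of $\mathcal P$ lie to the left of a given $I\in\mathcal P$. Hence
$$\sum_{I\in\mathcal P}q(>I)\le\sum_{I\in\mathcal P}\big(h(J)-h(I)\big)q(I)+DY_u.$$
The weights compensate for this loss, because for $I\in\mathcal P$,
$$\sigma_I-\sigma_J=\frac{h(J)-h(I)}D+\mathbf 1[h(I)=0].$$
Subtracting (6) from (7) therefore gives
$$\alpha_u-\alpha_i\ge\mathbf 1[u\text{ odd}]\,q_{u-1}-4Y_u-6\delta D.\tag{8}$$

Finally, $k(p_i)-k(p_u)\ge-\delta$ and $\delta+6\delta D\le\mu/2$. Combining these with (5) and (8) proves the claim. ∎

Put $\xi=\mu/(2K)$. For an integer $v\ge0$, call $x$ *$v$-quiet* if
$$\|x\|>7R\qquad\text{or}\qquad|\langle b_i,x\rangle|<\xi\ \text{ for all }i>v.$$
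This is an open condition.

**Lemma 5.** *If $x$ and $y$ are $v$-quiet, then both strategies in $\pi(x,y)$ are supported on $\{0,\dots,v+3\}$.*

*Proof.* Write $x_i=\langle b_i,x\rangle$. Moving all of $p$'s mass above $u$ down to $u$ is a feasible direction. First-order optimality of $p$ gives
$$\sum_{i>u}p_i(c_i-c_u)+K\sum_{i>u}X_i(X_i-x_i)+\mathbf 1[u=0]\,KR\,W'(\|x\|+RX_1)\,X_1\le0.\tag{9}$$

Suppose first that $\|x\|>7R$, and take $u=0$. Use Lemma 4 and the bound $\sum_iX_ix_i\le X_1\sqrt n\|x\|$. We obtain
$$X_1\big[KR(\|x\|/2-3R)-8\big]\le0.$$
The bracket is positive, so $X=0$.

Otherwise $K|x_i|\le\mu/2$ for all $i>v$. Take $u\ge v$, and note that $\sum_{i>u}p_i(i-u)=\sum_{i>u}X_i$. The term $\frac\mu2(i-u)$ in Lemma 4 then absorbs the terms $x_i$ in (9), leaving
$$KX_{u+1}^2\le X_{u+1}\big(8Y_u-\mathbf 1[u\text{ odd}]\,q_{u-1}\big).$$
Since $q_{u-1}=Y_{u-1}-Y_u$, in both cases we have
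$$81X_{u+1}\le\max\big\{0,\ 9Y_u-\mathbf 1[u\text{ odd}]\,Y_{u-1}\big\}\qquad(u\ge v).\tag{10}$$
By symmetry, (10) also holds with $X$ and $Y$ exchanged.

Let $u$ be the odd element of $\{v+1,v+2\}$. Without loss of generality, $X_{u-1}\le Y_{u-1}$. The exchanged inequality at $u-1$ gives $9Y_u\le X_{u-1}\le Y_{u-1}$. So (10) gives $X_{u+1}=0$. The exchanged inequality at $u+1$ now gives $Y_{u+2}=0$. ∎

### A.3 Proof of Theorem 1

**Lemma 6.** *The equilibrium of $f_U$ is $(x^*,x^*)$, where $\|x^*\|\le\sqrt n$ and $\langle b_i,x^*\rangle\ge0.91$ for $1\le i\le n/2$.*

*Proof.* Consider the function
$$\frac\mu2\big(\|x\|^2-\|y\|^2\big)+E(x,p)-E(y,q)+\Phi(p,q).$$
It is strongly convex in $(x,p)$ and changes sign when the players are exchanged. Its unique saddle point is therefore symmetric and has value zero. Let $(x^*,p^*)$ be either player's part. Then $(x^*,x^*)$ is the equilibrium of $f_U$.

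Given $p^*$, the quadratic terms are minimized at $\frac K{K+\mu}UX^*$. This point has norm at most $\sqrt n$, so the nonnegative $W$ term vanishes there. Hence it equals $x^*$.

Let the first player deviate to the point mass $p^\circ$ at $n-1$ and to $x^\circ=U\mathbf 1$. Then $E(x^\circ,p^\circ)=0$, and $a_I(p^\circ)=0$ for all $I$. The value after this deviation is nonnegative. Dropping nonpositive terms, and keeping the one for $I_0=[0,n/2)$, gives
$$a_{I_0}(p^*)\le\frac{\mu n}2+\psi(p^\circ)\le0.015+\delta.$$
On the other hand, $a_{I_0}(p^*)\ge1-(1+\tau)X^*_{n/2}-2\delta$. Since $\tau\le1/15$ and $\delta<10^{-5}$, we get $X^*_{n/2}\ge0.92$. Tail masses are nonincreasing, which proves the claim. ∎

*Proof of Theorem 1.* Let $n$ be the largest power of two with $16300n\le\kappa$. Then $D\ge5$. Lemma 1 gives smoothness and the condition number. Lemmas 1–3 give part (a).

For (b), take $d=n+\lceil1000n^2R^2/\xi^2\rceil$. The number of queries $T$ is at most $n/12$. Regard the output as query $T+1$.

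Let $f^{(m)}$ be (1) with $p$ and $q$ restricted to $\{0,\dots,m\}$. It is smooth by the proof of Lemma 1, and it depends on $U$ only through $b_1,\dots,b_m$. By Lemma 5, $f_U=f^{(v+3)}$ on the open set of $v$-quiet pairs.

Consider a surrogate run in which query $t$ is answered using $f^{(3t)}$. Its query $(x^t,y^t)$ depends only on the random seed and $b_1,\dots,b_{3(t-1)}$. Conditionally on these, each later $b_i$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. By Markov's inequality,
$$\Pr\big(\|x^t\|\le7R,\ |\langle b_i,x^t\rangle|\ge\xi\big)\le\frac{49R^2}{\xi^2(d-n)}.$$
Take a union bound over the at most $2n^2$ choices of player, $t$ and $i$. With probability at least $0.9$, both parts of every query $t$ are $3(t-1)$-quiet. On this event, induction on $t$ shows that the true run equals the surrogate run.

The output $(\hat x,\hat y)$ is then $3T$-quiet, with $3T\le n/4$. If $\|\hat x\|>7R$, then $\|\hat x-x^*\|\ge13\sqrt n$. Otherwise, by Lemma 6, $\hat x$ and $x^*$ differ by at least $0.9$ along each $b_i$ with $n/4<i\le n/2$. In either case,
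$$\|\hat x-x^*\|\ge0.45\sqrt n\ge0.45\|x^*\|.$$
The same holds for $\hat y$. ∎

### A.4 Proof of Theorem 2

We use two published facts.

- For a smooth, strongly convex function with condition number $Q$, Nesterov's method multiplies the distance to the minimizer by at most $\epsilon$ within $O(\sqrt Q\log(2Q/\epsilon))$ gradient evaluations [2].
- Under a log-concave density, every half-space whose boundary contains the mean has probability in $[1/e,1-1/e]$ [19, Lemma 5.12].

It suffices to bound the cost of Algorithm 1 and show that it outputs a point within $1/2$ of $\omega^*$. We then repeat it $\lceil\log_2(1/\varepsilon)\rceil$ times.

*Cost.* By (2), $\hat V\subset V$ at all times. So step 4 sends us back at most $r$ times. Steps 2 and 3 each use $O(\sqrt{\kappa/r}\log(2\kappa))$ evaluations. The at most $N+r$ passes therefore cost $O(\sqrt{r\kappa}\log^2(2\kappa))$.

*Each cut has a margin.* Steps 2 and 3 minimize a function $\varphi(z)+\frac r2\|z-\bar z\|^2$, where $\varphi$ is convex and $\kappa$-smooth. Let $z^*$ be the minimizer and $z$ the computed point. Then
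$$\|\nabla\varphi(z)+r(z-\bar z)\|\le2\kappa\|z-z^*\|\le\frac r2\|\bar z-z^*\|\le r\|z-\bar z\|.$$
Squaring gives $\langle\nabla\varphi(z),\bar z-z\rangle\ge\|\nabla\varphi(z)\|^2/(2r)$.

When step 5 is reached, $g_A(x,y)$ and $g_A(x,\bar y)$ have the same projection onto $\hat V^\perp$. Let $g^t_\perp$ be the component of $g^t$ orthogonal to $V\times\{0\}$. Adding the two players' inequalities gives
$$\langle g^t,m^t-\omega^t\rangle\ge\frac{\|g^t_\perp\|^2}{2r}.\tag{11}$$

*The gradients are bounded.* In steps 2 and 3 we also have $\|z-\bar z\|\le2\|\nabla\varphi(\bar z)\|$. So each step multiplies $\|\hat g\|$ by at most $3\kappa$, and $\|g^t\|\le9\kappa^3(1+\|m^t\|)$.

The half-space bound gives $\gamma(S_t)\ge e^{-N}$. By Jensen's inequality, $e^{\langle v,m^t\rangle}\le e^{N+s^2\|v\|^2/2}$ for every $v$. Hence $\|m^t\|\le s\sqrt{2N}$. Since $s\le1$,
$$\|g^t\|\le g_{\max}:=9\kappa^3\big(1+\sqrt{2N}\big).$$

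*The set $\mathcal Z$ is small.* Strong monotonicity gives $\omega^*\in\mathcal Z$. Suppose $\mathcal Z$ contains two points more than $1/2$ apart. Their midpoint $w_0$ satisfies $\|w_0\|\le1$ and $\langle g^t,w_0-\omega^t\rangle\le-1/16$ for all $t$. By (11),
$$\langle g^t,m^t-w_0\rangle\ge\frac1{16}+\frac{\|g^t_\perp\|^2}{2r}\ge\frac1{32}+\frac{\|g^t_\perp\|}{4\sqrt r}.\tag{12}$$

Put $\zeta=1/(32g_{\max}\sqrt r)$, and fix an orthonormal basis of $V\times\{0\}$. Let $\mathcal Q$ be the set of $w$ such that:

- each coordinate of $w$ in this basis has absolute value at most $\zeta$;
- $|\langle g^t_\perp,w\rangle|\le\|g^t_\perp\|/(4\sqrt r)$ for all $t$.

By (12), $w_0+\mathcal Q\subset S_{N+1}$.

The two conditions are independent under $\gamma$. The first has probability at least $(\zeta/3)^r$. The second fails with probability at most $2N\exp(-1/(32rs^2))=1/2$. Since $\mathcal Q$ is symmetric, $\gamma(w_0+\mathcal Q)\ge e^{-1/(2s^2)}\gamma(\mathcal Q)$. Thus
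$$(1-1/e)^N\ge\gamma(S_{N+1})\ge\tfrac12(4N)^{-16r}(\zeta/3)^r.$$
Taking logarithms gives $N=O(r\log(2\kappa N))$. Because $r\le\kappa$, this is false for $N=\lceil Cr\ln(2\kappa)\rceil$ when $C$ is a large enough absolute constant. So $\mathcal Z$ has diameter at most $1/2$, and the output is within $1/2$ of $\omega^*$. ∎
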